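# A short proof of global convergence for a nonmonotone Armijo-type line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Amini, Ahookhosh and Nosratipour studied an Armijo-type line search whose reference value is a convex combination of the current function value and the largest of finitely many recent ones. We give a short, self-contained proof of their global convergence theorem. Suppose that the objective is continuously differentiable with a bounded initial level set, that the directions satisfy the two usual sufficient descent conditions, and that no iterate is exactly stationary. Then the gradients tend to zero and no limit point is a local maximizer. The proof passes to the limit in a whole window of consecutive iterates and finds that their limits coincide, which gives both assertions at once. It needs no Lipschitz constant, no lower bound on the steplengths and no estimate iterated through the window. We also reprove the *R*-linear rate for strongly convex objectives with Lipschitz gradient.

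**Keywords** Unconstrained optimization · Armijo-type line search · Nonmonotone technique · Global convergence

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbf R^n} f(x), \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ is continuously differentiable with gradient $g$. A line search method for (1) chooses a descent direction $d_k$ and a steplength $\alpha_k$, and moves to $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$. Rules of Armijo type accept a steplength $\alpha$ when

$$f(x_k+\alpha d_k)\le R_k+\delta\alpha g_k^Td_k, \tag{2}$$

where $\delta\in(0,1)$ and $R_k$ is a reference value.

Armijo's rule [2] takes $R_k=f_k$, so the function values decrease. In 1986, Grippo, Lampariello and Lucidi [9] allowed occasional increases by taking $R_k$ to be

$$f_{l(k)}=\max_{0\le j\le m(k)}f_{k-j},\qquad m(0)=0,\quad 0\le m(k)\le\min\{m(k-1)+1,N\}, \tag{3}$$

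for a fixed integer $N\ge0$. Zhang and Hager [13] later used an average of past values. Amini, Ahookhosh and Nosratipour [1] proposed

$$R_k=\eta_kf_{l(k)}+(1-\eta_k)f_k,\qquad \eta_k\in[0,1]. \tag{4}$$

Their main result [1, Theorem 1] assumes a twice continuously differentiable $f$ and conditions (H1), (H2), (5) and (6) below. It states that $\|g_k\|\to0$ and that no limit point of $\{x_k\}$ is a local maximizer.

The difficulty is that the maximum in (3) directly controls only one step in each window of $N+1$ steps. Earlier proofs reach the other steps in three ways.

- *Backward induction on limits.* The proof in [9] establishes two limit relations along the indices $l(k)-j$ by induction on $j$, using uniform continuity, and then recovers the whole sequence by a telescoping sum. This is the route of [1]. It also appears in recent work on nonsmooth problems [10, Proposition 4.1], [12, Lemma 3.7].
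- *Forward propagation of stationarity.* For projected gradient methods, Birgin, Martínez and Raydan [4] first treat a special subsequence chosen from blocks of iterates, and then extend the conclusion to its successive shifts.
- *Iterated estimates.* Dai [6] combines a decrease estimate over blocks with a bound $\|g_{k+1}\|\le c_3\|g_k\|$. For proximal gradient methods, Jia and Wang [10, Proposition 5.1] use a recurrence for the gap between the maximum and later function values. Both need a Lipschitz gradient, at least locally.

Complexity analyses are given in [5, 8], and a merit function adapted to the maximum rule is constructed for direct search in [7].

The proof below is closest to that of [9], from which it takes the idea of walking back from an iterate that attains the maximum. The difference is that we take the limit first and walk back afterwards. The induction on limits then reduces to a chain of equalities between finitely many points, and this chain also excludes local maximizers. Passing to the limit in a segment of an orbit is the idea behind LaSalle's invariance principle [11]. The remaining ingredient is the textbook argument for the monotone Armijo rule [3, Proposition 1.2.1]. All the steps are proved here.

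Section 2 contains the proofs. Section 3 compares the argument with the earlier ones, and Section 4 concludes.

## 2 The new proof: motivation and theory

The largest recent function value decreases to a limit $\bar f$. By the acceptance test, a step that arrives at the level $\bar f$ has length zero in the limit, so it also starts at that level. Every window contains an iterate at the level $\bar f$ in the limit. Hence all the earlier iterates of that window have the same limit as this one. We now make this precise for the following method.

> **Algorithm 1: Nonmonotone Armijo-type line search** [1]
>
> **Input:** $x_0\in\mathbf R^n$, $\rho,\delta\in(0,1)$, $s>0$, and an integer $N\ge0$.
>
> **For** $k=0,1,2,\dots$, as long as $g_k\ne0$:
> 1. Choose a descent direction $d_k$ and $\eta_k\in[0,1]$. Compute $R_k$ from (3) and (4).
> 2. Let $\alpha_k$ be the first of $s,\rho s,\rho^2s,\dots$ that satisfies (2).
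> 3. Set $x_{k+1}=x_k+\alpha_kd_k$.

This includes every parameter choice allowed in [1]. The limit statements concern an infinite run, so **we assume throughout that $g_k\ne0$ for all $k$**. This convention is implicit in [1]: without it, a run started at a local maximizer would end there. If the algorithm is stopped when $\|g_k\|<\epsilon$ for some $\epsilon>0$, Theorem 1 shows that it terminates.

The assumptions of [1] are the following. We use (H2) only for the convergence rate.

**(H1)** The level set $L(x_0)=\{x: f(x)\le f(x_0)\}$ is bounded, and hence compact.

**(H2)** The gradient is Lipschitz continuous, with constant $L$, on an open convex set $S\supseteq L(x_0)$.

As in [1], the directions are always required to satisfy, for constants $c_1,c_2>0$,

$$g_k^Td_k\le-c_1\|g_k\|^2, \tag{5}$$

$$\|d_k\|\le c_2\|g_k\|. \tag{6}$$

Let

$$M_k=\max\{f_j:\ \max(0,k-N)\le j\le k\}.$$

The only property of the reference value that we need is $f_k\le R_k\le M_k$.

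For the *accepted* steplength, (2) and (5) give

$$0<\delta c_1\alpha_k\|g_k\|^2\le M_k-f_{k+1}. \tag{7}$$

For a *rejected* trial steplength $t$, we have $f(x_k+td_k)-f_k>\delta t\,g_k^Td_k$. The mean value theorem and (5) then give $\tau\in(0,t)$ with

$$\big(g(x_k+\tau d_k)-g_k\big)^Td_k>-(1-\delta)g_k^Td_k\ge(1-\delta)c_1\|g_k\|^2 .$$

By (6), it follows that

$$\|g(x_k+\tau d_k)-g_k\|>\kappa\|g_k\|,\qquad\text{where }\kappa=(1-\delta)c_1/c_2. \tag{8}$$

Since $g$ is continuous, (8) is impossible for small $t$. Step 2 is therefore well defined.

**Lemma 1** *Suppose that (H1), (5) and (6) hold. Then all iterates lie in $L(x_0)$, and $\{M_k\}$ is nonincreasing with a finite limit $\bar f$. Moreover, $M_k>\bar f$ for every $k$.*

*Proof* By (7), $M_{k+1}\le\max\{M_k,f_{k+1}\}=M_k$. Thus $f_k\le M_k\le f_0$, so the iterates lie in the compact set $L(x_0)$ and $\{M_k\}$ is bounded below. Also $f_{j+1}<M_j\le M_k$ for all $j\ge k$, which gives $\bar f\le M_{k+N+1}<M_k$. □

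The next lemma is the usual argument for the monotone rule.

**Lemma 2** *Suppose that (5) and (6) hold, and that $x_k\to y$ and $M_k-f_{k+1}\to0$ along a subsequence. Then $g(y)=0$, and $x_{k+1}\to y$ along that subsequence.*

*Proof* All limits are taken along the subsequence, on which $d_k$ is bounded by (6). Suppose that $g(y)\neq0$. Then (7) gives $\alpha_k\to0$, so the trial steplength $\alpha_k/\rho$ was rejected for all large $k$. Hence (8) holds with some $\tau=\tau_k\to0$, and in the limit it reads $0\ge\kappa\|g(y)\|$, a contradiction. Thus $g(y)=0$, and $\|x_{k+1}-x_k\|\le sc_2\|g_k\|\to0$. □

We can now prove the main theorem.

**Theorem 1** *Suppose that $f$ is continuously differentiable, (H1) holds, and Algorithm 1 generates an infinite sequence $\{x_k\}$ with directions satisfying (5) and (6). Then*

$$\lim_{k\to\infty}\|g_k\|=0,$$

*and no limit point of $\{x_k\}$ is a local maximizer of $f$.*

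*Proof* Let $x_k\to y_0$ along a subsequence. For each $k$ there is $i\in\{1,\dots,N+1\}$ with $f_{k+i}=M_{k+N+1}$. Refine the subsequence so that $i$ is constant and, by compactness,

$$(x_k,x_{k+1},\dots,x_{k+i})\to(y_0,y_1,\dots,y_i).$$

Then $f(y_i)=\bar f$.

If $0\le j<i$ and $f(y_{j+1})=\bar f$, then $M_{k+j}-f_{k+j+1}\to0$, so Lemma 2 gives $g(y_j)=0$ and $y_j=y_{j+1}$. Starting from $y_i$, we obtain

$$y_i=y_{i-1}=\dots=y_0\qquad\text{and}\qquad g(y_0)=0. \tag{9}$$

In particular $x_{k+i}\to y_0$, while Lemma 1 gives $f(x_{k+i})=M_{k+N+1}>\bar f=f(y_0)$. So $y_0$ is not a local maximizer.

Finally, $\{x_k\}$ is bounded and $g$ vanishes at each of its limit points. Hence $\|g_k\|\to0$. □

*Remark 1* The proof shows that $f=\bar f$ at every limit point. So $f_k$, $f_{l(k)}$ and $R_k$ all tend to $\bar f$. This is the content of Lemma 2 and Corollary 2 of [1], which here follow from the theorem.

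*Remark 2* Even without (H1), every limit point $y_0$ is stationary and is not a local maximizer. Indeed, the nonincreasing sequence $\{M_k\}$ is then bounded below by $f(y_0)$. The points $x_{k+1},\dots,x_{k+N+1}$ stay bounded along the subsequence, because $\|x_{j+1}-x_j\|\le sc_2\|g(x_j)\|$ and $g$ is bounded on bounded sets. These are the only facts that (H1) supplied in proving the assertions about $y_0$.

For completeness, we also prove the second theorem of [1], whose proof there relies on [6]. The argument follows the pattern of the rate proofs in [6, 13], and we claim no new idea for it. Assume that $f$ is strongly convex, so that for some $\omega>0$,

$$f(x)\ge f(y)+g(y)^T(x-y)+\frac1{2\omega}\|x-y\|^2\qquad\text{for all }x,y\in\mathbf R^n. \tag{10}$$

Let $x_*$ be its minimizer and $f_*=f(x_*)$.

**Theorem 2** *Suppose that the hypotheses of Theorem 1, (H2) and (10) hold. Then there is $q\in(0,1)$ such that*

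$$\|x_k-x_*\|^2\le2\omega\,(f_0-f_*)\,q^{\lfloor k/(N+1)\rfloor}\qquad\text{for all }k.$$

*In particular, $\{x_k\}$ converges to $x_*$ at least R-linearly.*

*Proof* The set $L(x_0)$ is compact, $S$ is open, and $\{d_k\}$ is bounded by (6). So there is $t_0>0$ with $Lc_2t_0\le\kappa$ such that $x_k+\tau d_k\in S$ for all $k$ and all $\tau\in[0,t_0]$. For these $\tau$, (H2) and (6) rule out (8). Hence no trial steplength $t\le t_0$ is rejected, and $\alpha_k\ge\min\{s,\rho t_0\}$. With $\beta=\delta c_1\min\{s,\rho t_0\}$, inequality (7) becomes

$$\beta\|g_k\|^2\le M_k-f_{k+1}. \tag{11}$$

Minimizing both sides of (10) over $x$ gives $f(y)-f_*\le\frac\omega2\|g(y)\|^2$. By (H2) and (6), $\|g_{k+1}\|\le(1+Lsc_2)\|g_k\|$. Together with (11), these yield

$$f_{k+1}-f_*\le b\,(M_k-f_{k+1}),\qquad b=\frac{\omega(1+Lsc_2)^2}{2\beta}.$$

Equivalently, $f_{k+1}-f_*\le q(M_k-f_*)$ with $q=b/(1+b)$. Since $\{M_k\}$ is nonincreasing, applying this at the indices $k,\dots,k+N$ gives

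$$M_{k+N+1}-f_*\le q\,(M_k-f_*).$$

Therefore $f_k-f_*\le M_k-f_*\le q^{\lfloor k/(N+1)\rfloor}(f_0-f_*)$. Taking $x=x_k$ and $y=x_*$ in (10) completes the proof. □

## 3 Comparison with earlier proofs

We now describe what the proof of Theorem 1 leaves out. The monotonicity in Lemma 1 is common to all the analyses of the maximum rule discussed here, and some form of Lemma 2 is needed even when $N=0$. Beyond these, our proof consists of one choice of subsequence and the chain (9).

**The backward induction.** Compared with [1, 9], there are no nested indices such as $l(l(k+N+2)-j-1)$, no simultaneous induction on two limits, no use of uniform continuity and no telescoping sum. The assertion about local maximizers has a separate proof in [9], to which [1] refers. Here it takes one line.

**Forward propagation.** The argument of [4], like ours, needs no Lipschitz constant. It proves stationarity for a distinguished subsequence and then transfers it to the remaining indices. We start from an arbitrary limit point, so a single stage suffices and no division into blocks is needed.

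**Iterated estimates.** The shortest earlier arguments that we know are Dai's [6] and the recurrence of Jia and Wang [10]. When the latter is transferred to the present setting, the induction used elsewhere in [10] becomes unnecessary, and we compare with this shortened form. Both arguments have four stages:

1. Derive (11) from (H2) through a uniform lower bound on the steplengths.
2. Derive a second inequality from (H2). This is $\|g_{k+1}\|\le c_3\|g_k\|$ in the first case, and $f_{k+1}\le f_k+B\|g_k\|^2$ for a constant $B$ in the second.
3. Iterate through the window to bound $\|g_k\|^2$ by a multiple of a decrease in $\{M_k\}$.
4. Add a further argument for local maximizers, if the whole of Theorem 1 is wanted.

In our proof, Lemma 2 takes the place of the first stage, the second stage disappears, and (9) does the work of both the third and the fourth. Table 1 summarizes the comparison.

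**Table 1** Ingredients of proofs of Theorem 1

| Approach | Lipschitz constant and steplength bound | Carried through the window | Local maximizers |
|---|---|---|---|
| Grippo et al. [9] | not used | two limit relations | separate argument |
| Amini et al. [1] | used | two limit relations | referred to [9] |
| Dai [6] | used | a bound on gradients | extra argument needed |
| Recurrence of [10] | used | a bound on function gaps | extra argument needed |
| Section 2 | not used | equality of points | read off from (9) |

The saving is large relative to [1, 9] and smaller relative to the iterated estimates, which are already short. Those estimates also give complexity bounds, which the proof of Theorem 1 does not. The papers [4, 10, 12] treat constrained or nonsmooth problems that we do not consider.

## 4 Concluding remarks

Both assertions of the global convergence theorem of [1] follow from the textbook Armijo argument, once the limit is taken in a whole window of iterates. For an infinite run, the proof needs only a continuously differentiable objective, a bounded initial level set and the direction conditions (5) and (6). It applies unchanged to any reference value between $f_k$ and $M_k$. Lipschitz continuity of the gradient enters only in the *R*-linear rate for strongly convex functions.

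The chain (9) uses the line search only through Lemmas 1 and 2. It would be natural to try the same argument for other methods based on a maximum of recent values, such as nonmonotone trust-region methods.
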